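# Limit values of the optimal value function in indefinite quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a possibly indefinite quadratic function under finitely many linear inequalities in $R^n$, with all data subject to perturbation. For every such problem, whether solvable, unbounded or infeasible, we determine the set of all limits of the optimal values of nearby problems. This sharpens Tam's continuity theorem, which decides when that set is a single point. We also characterize the continuity, calmness and local Lipschitz continuity of the optimal value function restricted to the solvable problems. The discontinuity points of the restricted function form a set of codimension at least two, whereas the solvable problems violating Tam's conditions form a set of codimension one.

**Key words:** Quadratic programming, optimal value function, limit value, continuity, calmness, Lipschitz continuity

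## 1. Introduction

The dependence of the optimal value on the data is a basic topic in the qualitative theory of quadratic programming (see [1, 12]).

Let $m,n\ge 1$, let $R_S^{n\times n}$ be the space of symmetric $(n\times n)$-matrices, and put $\Omega=R_S^{n\times n}\times R^{m\times n}\times R^n\times R^m$. To each $\omega=(D,A,c,b)\in\Omega$ we associate the problem

$$\min\ f(x,c,D):=c^Tx+\tfrac12x^TDx\quad\text{subject to}\quad x\in\Delta(A,b):=\{x\in R^n: Ax\ge b\}.\tag{1}$$

Its solution set is $Sol(\omega)$ and its optimal value is $\varphi(\omega)\in[-\infty,+\infty]$, with $\inf\emptyset=+\infty$. By the Frank–Wolfe theorem [8], the set $\mathcal M=\{\omega:\varphi(\omega)\in R\}$ consists exactly of the solvable problems.

Tam [16, Theorem 2.1] proved that $\varphi$ is continuous at $\omega\in\mathcal M$ if and only if

(a) the system $Ax>b$ has a solution,

(b) $Sol(D,A,0,0)=\{0\}$, that is, $v^TDv>0$ for all $v\ne0$ with $Av\ge0$.

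Convex problems had been treated by Best and Ding [2]. Later work carried conditions of this type to quadratic constraints [14], to Hilbert spaces [5], and to polynomial objectives on a fixed set [10]. For linear semi-infinite programs, see [3]. The restriction of $\varphi$ to $\mathcal M$ has been studied with $D$ and $A$ fixed; see [1, 12] and, for linear programs, [9]. Continuity of the feasible set relative to the consistent systems is the subject of [4].

In [16] the necessity of (a) and (b) is proved by means of infeasible or unbounded perturbations. This leaves open how the values of the nearby *solvable* problems behave. We answer that question. Call $\gamma\in[-\infty,+\infty]$ a *limit value* at $\omega$ if $\varphi(\omega_k)\to\gamma$ for some sequence $\omega_k\to\omega$, and let $\Lambda(\omega)$ be the set of real limit values. We express $\Lambda(\omega)$ in terms of the data $\omega$, for every $\omega\in\Omega$.

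For $\omega\in\mathcal M$, the set $\Lambda(\omega)$ is an interval. Its lower end is $\varphi(\omega)$ or $-\infty$, according to a multiplier condition on the recession directions. Its upper end is $\varphi(\omega)$ if (a) holds. If (a) fails, the upper end is $+\infty$ for an unbounded feasible set. For a bounded one, it is the largest objective value at a feasible point with more than $n$ active constraints. To our knowledge, no such description has been given before.

Section 2 treats the cases of a finite value, the value $-\infty$ and the value $+\infty$. Section 3 deals with the restriction of $\varphi$ to $\mathcal M$. Section 4 contains some final remarks.

Our proofs use the semicontinuity theorems and the normalization argument of [16], a theorem of the alternative, and Hoffman's error bound [11]. Lemma 2.2 fills intervals of values by regularizing the objective and relaxing the constraints. A related device is used in [17] to fill the duality gap of a semidefinite program.

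We write $E$ for the unit matrix, $e$ for a vector of ones, $a_i^T$ for the $i$th row of $A$, and $A_J$ for the submatrix of the rows $i\in J$. Norms are Euclidean or induced by Euclidean norms. The components of $\omega'$ and $\omega_k$ are $(D',A',c',b')$ and $(D_k,A_k,c_k,b_k)$. For the reference parameter we put $f(x)=f(x,c,D)$, $q(v)=v^TDv$, and

$$C(A)=\{v:Av\ge0\},\qquad I(x)=\{i:a_i^Tx=b_i\},\qquad I_0(v)=\{i:a_i^Tv=0\}.$$

The matrix $D$ is *copositive* on $C(A)$ if $q\ge0$ there. This holds whenever $\omega\in\mathcal M$.

## 2. Limit values of the function $\varphi(\cdot)$

Besides (a) and (b), we need the condition

(c) the system $Ay<b$ has a solution.

Put $\Sigma(A)=\{\mu\ge0: e^T\mu=1,\ A^T\mu=0\}$. The following facts are known.

**(F1)** Under (a), $\varphi$ is upper semicontinuous at $\omega$ [16, Theorem 3.1].

**(F2)** Under (b), $\varphi$ is lower semicontinuous at $\omega$ [16, Theorem 3.2].

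**(F3)** Condition (b) persists under small perturbations. Together with $\Delta(A,b)\neq\emptyset$, it implies $\omega\in\mathcal M$ [16, Lemmas 2.3 and 2.4].

**(F4)** Condition (a) fails, condition (c) fails, or $\Delta(A,b)=\emptyset$ if and only if some $\mu\in\Sigma(A)$ satisfies $b^T\mu\ge0$, $b^T\mu\le0$, or $b^T\mu>0$, respectively (Motzkin's theorem; see [13, Chapter 2]).

If $\mu\in\Sigma(A)$ and $v\in C(A)$, then $\operatorname{supp}\mu\subset I_0(v)$. If also $b^T\mu\ge0$ and $x\in\Delta(A,b)$, then $b^T\mu=0$ and $\operatorname{supp}\mu\subset I(x)$.

DEFINITION 2.1. Put $S(A,b)=\{x\in\Delta(A,b):|I(x)|\ge n+1\}$. A nonzero vector $v\in C(A)$ is called

* a *critical direction* if $q(v)\le0$ and there is a nonzero pair $(\tau,\lambda)\in R_+\times R^m_+$ with
$$\tau Dv=A^T\lambda,\qquad\lambda^TAv=0,\qquad\tau c^Tv+b^T\lambda\le0;\tag{2}$$
* an *admissible direction* if $q\ge0$ on some linear subspace $V$ with
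$$v\in V\subset\ker A_{I_0(v)},\qquad\dim V+|I_0(v)|\ge n+1.\tag{3}$$

By (F4), if (c) holds then $\tau>0$ in (2), and we can take $\tau=1$. If (c) fails, every nonzero $v\in C(A)$ with $q(v)\le0$ is critical.

Let $L(\omega)\subset[-\infty,+\infty]$ be the set of limits of $\varphi(\omega_k)$ along sequences $\omega_k\to\omega$ in $\mathcal M$. Then $\Lambda(\omega)=L(\omega)\cap R$. A diagonal argument gives

$$\omega_j\to\omega,\quad\gamma_j\in L(\omega_j),\quad\gamma_j\to\gamma\quad\Longrightarrow\quad\gamma\in L(\omega).\tag{4}$$

We call $\omega\in\mathcal M$ *generic* if it satisfies (b) and any $\min\{m,n\}$ rows of $A$ are linearly independent. The theorems of this section rest on the following lemmas.

LEMMA 2.1. *Let $\omega\in\Omega$.*

(i) *Suppose that $\Delta(A,b)\ne\emptyset$ and $D$ is copositive on $C(A)$. Then $s\mapsto\varphi(D+sE,A,c,b)$ is finite for $s>0$ and continuous from $[0,\infty)$ into $[-\infty,\infty)$. In particular, $\varphi(\omega)\in L(\omega)$.*

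(ii) *If $\Delta(A,b)\neq\emptyset$ and (b) holds, then $s\mapsto\varphi(D,A,c,b-se)$ is finite and continuous on $[0,\infty)$.*

(iii) *Every element of $L(\omega)$ is the limit of $\varphi$ along a sequence of generic parameters tending to $\omega$.*

*Proof.* In (i) and (ii), finiteness follows from (F3).

The function in (i) is an infimum of nondecreasing affine functions. Hence it is concave, nondecreasing and upper semicontinuous, which gives continuity.

The function in (ii) is lower semicontinuous by (F2). It is upper semicontinuous for $s>0$ by (F1), and at $s=0$ because it is nonincreasing.

For (iii), let $\omega'\in\mathcal M$. By (i) and (ii), there are arbitrarily small $s,\sigma>0$ such that the value at $(D'+sE,A',c',b'-\sigma e)$ is as close to $\varphi(\omega')$ as we wish. Conditions (a) and (b) hold near this point, so $\varphi$ is finite and continuous there. A further small change of $A'$ makes the parameter generic. □

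LEMMA 2.2. (i) *If $\gamma\in L(\omega)$ and $\gamma>\varphi(\omega)$, then $[\varphi(\omega),\gamma]\subset L(\omega)$.*

(ii) *If $D$ is copositive on $C(A)$ and $-\infty\in L(\omega)$, then $[-\infty,\varphi(\omega)]\subset L(\omega)$.*

*Proof.* By (4) it suffices to treat interior points $t$ of these intervals.

(i) Take $x\in\Delta(A,b)$ with $f(x)<t$, and generic $\omega_k\to\omega$ with $\varphi(\omega_k)\to\gamma$. Choose $\sigma_k\ge0$ with $\sigma_k\to0$ and $A_kx\ge b_k-\sigma_ke$. For large $k$,
$$\varphi(D_k,A_k,c_k,b_k-\sigma_ke)<t<\varphi(\omega_k).$$
By Lemma 2.1(ii), the value $t$ is attained at $(D_k,A_k,c_k,b_k-se)$ for some $s\in(0,\sigma_k)$.

(ii) Take $\omega_k\to\omega$ in $\mathcal M$ with $\varphi(\omega_k)\to-\infty$, and fix $\delta>0$. The parameter $(D+\delta E,A,c,b)$ satisfies (b), and its value exceeds $t$. By (F2), for large $k$,
$$\varphi(\omega_k)<t<\varphi(D_k+\delta E,A_k,c_k,b_k).$$
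By Lemma 2.1(i), the value $t$ is attained at $(D_k+sE,A_k,c_k,b_k)$ for some $s\in(0,\delta)$. Since $\delta$ is arbitrary, $t\in L(\omega)$. □

LEMMA 2.3. *Let $\mu\in\Sigma(A)$ and $J\supset\operatorname{supp}\mu$. Let $U$ be a subspace that contains all $a_i$, $i\in J$, and satisfies $|J|\ge\dim U+1$. Then there are pairs $(A',\mu')$ arbitrarily close to $(A,\mu)$ such that $\mu'\in\Sigma(A')$, $a_i'\in U$ for $i\in J$, $a_i'=a_i$ for $i\notin J$, and*
$$A'_Jx\ge0\ \Longrightarrow\ x\perp U.$$

*Proof.* Choose $\tilde a_i\in U$ near $a_i$, $i\in J$, whose affine hull is $U$. Choose a probability vector $\mu'$ near $\mu$ with support exactly $J$. Put $a_i'=\tilde a_i-\sum_{j\in J}\mu_j'\tilde a_j$ for $i\in J$. These vectors are near $a_i$, span $U$, and satisfy $\sum_{i\in J}\mu_i'a_i'=0$. Thus $A_J'x\ge0$ forces $A_J'x=0$, and so $x\perp U$. □

LEMMA 2.4. *Suppose that (a) fails.*

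(i) *If $x\in S(A,b)$, then $f(x)\in L(\omega)$.*

(ii) *Let $v$ be an admissible direction with subspace $V$. Then there are pairs $(A',b')$ arbitrarily close to $(A,b)$ with*
$$\Delta(A',b')=\emptyset,\qquad C(A')\subset V,\qquad (A'-A)V=\{0\}.\tag{5}$$
*Moreover, $+\infty\in L(\omega)$.*

*Proof.* Take $\mu\in\Sigma(A)$ with $b^T\mu\ge0$.

(i) Apply Lemma 2.3 with $J=I(x)$ and $U=R^n$. Put $b_i'=(a_i')^Tx$ for $i\in J$ and $b_i'=b_i$ otherwise. Then $\Delta(A',b')=\{x\}$, so $\varphi(D,A',c,b')=f(x)$.

(ii) By (3), Lemma 2.3 applies with $J=I_0(v)$ and $U=V^\perp$. Put $b'=b+\sigma e$, where $\sigma>|b^T(\mu'-\mu)|$ is small. Then $(b')^T\mu'>0$, and (5) follows.

For $\delta>0$, the parameter $\omega'=(D+\delta E,A',c,b')$ satisfies (b), and $\varphi(\omega')=+\infty$. For $\varepsilon>0$ we have $(A'+\varepsilon ev^T)v>0$, so the system $(A'+\varepsilon ev^T)x\ge b'$ is solvable. By (F3) and (F2), the values $\varphi(D+\delta E,A'+\varepsilon ev^T,c,b')$ are finite for small $\varepsilon$ and tend to $+\infty$ as $\varepsilon\to0$. Hence $+\infty\in L(\omega')$, and (4) applies. □

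LEMMA 2.5. *Let $\omega_k\to\omega$ be generic, $\mu\in\Sigma(A)$, $J\supset\operatorname{supp}\mu$ and $|J|\le n$. Then there is a subspace $V\subset\ker A_J$ of dimension $n+1-|J|$ with the following property. For each $u\in V$, one of $u,-u$ is the limit, along a subsequence, of vectors $u_k$ with $(A_k)_Ju_k\ge0$.*

*Proof.* The matrix $(A_k)_J$ has full row rank. Hence the space $V_k$ of all $u$ for which $(A_k)_Ju$ is a multiple of $e$ has dimension $n+1-|J|$. Along a subsequence, orthonormal bases of $V_k$ converge to a basis of a subspace $V$.

Each $u\in V$ is a limit of vectors $u_k$ with $(A_k)_Ju_k=s_ke$. Thus $A_Ju=se$ for some $s$, and multiplication by $\mu$ gives $s=0$. Finally, either $s_k\ge0$ infinitely often or $s_k\le0$ infinitely often. □

LEMMA 2.6. *Suppose that (a) fails and $\gamma\in\Lambda(\omega)$. Then there is an admissible direction, or there is $x\in S(A,b)$ with $f(x)\ge\gamma$.*

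*Proof.* Take $\mu\in\Sigma(A)$ with $b^T\mu\ge0$, and generic $\omega_k\to\omega$ with $\varphi(\omega_k)\to\gamma$.

If $m<n$, apply Lemma 2.5 with $J=\{1,\dots,m\}$. Each $D_k$ is copositive on $C(A_k)$, so $q\ge0$ on $V$. Every nonzero $v\in V$ is therefore admissible.

Let $m\ge n$. For $z=(x,t)\in R^{n+1}$ put
$$Bz=(Ax-tb,\ t),\qquad B_kz=(A_kx-tb_k,\ t),$$
$$Q_k(z)=\tfrac12x^TD_kx+tc_k^Tx-\varphi(\omega_k)t^2.$$
Then $Q_k(z)\ge0$ whenever $B_kz\ge0$. For $t>0$ this is the definition of $\varphi(\omega_k)$, and for $t=0$ it is copositivity.

The map $B_k$ is injective, so $\{z:B_kz\ge0,\ e^TB_kz=1\}$ is a nonempty polytope. Consequently the linear program
$$\max\{s: B_kz\ge se,\ e^TB_kz=1\}$$
has a nonnegative optimal value and a nonempty compact solution set. Take an optimal vertex $(z_k,s_k)\in R^{n+2}$. At least $n+1$ components of $B_kz_k$ equal $s_k$.

The vector $\nu=(\mu,b^T\mu)\ge0$ satisfies $B^T\nu=0$ and $e^T\nu\ge1$. Hence
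$$0\le s_k\le\nu^TB_kz_k=\nu^T(B_k-B)z_k=o(\|z_k\|).$$
Let $z=(x,t)$ be a cluster point of $z_k/\|z_k\|$. Then $Bz\ge0$, at least $n+1$ components of $Bz$ vanish, and
$$\tfrac12q(x)+tc^Tx-\gamma t^2\ge0.$$
If $t>0$, then $x/t\in S(A,b)$ and $f(x/t)\ge\gamma$. If $t=0$, then $x\ne0$, $|I_0(x)|\ge n$ and $q(x)\ge0$. In that case $x$ is admissible with $V=\operatorname{span}\{x\}$. □

LEMMA 2.7. *Let $\omega_k\to\omega$, with $\varphi(\omega_k)$ bounded above. If $x_k\in Sol(\omega_k)$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$, then $v$ is a critical direction.*

*Proof.* Dividing the constraints by $\|x_k\|$ and the objective by $\|x_k\|^2$, we get $Av\ge0$ and $q(v)\le0$. The Karush–Kuhn–Tucker conditions provide $\lambda_k\ge0$ with
$$D_kx_k+c_k=A_k^T\lambda_k,\qquad\lambda_k^T(A_kx_k-b_k)=0.$$
They imply $2\varphi(\omega_k)=c_k^Tx_k+b_k^T\lambda_k$.

Put $\rho_k=\|x_k\|+\|\lambda_k\|$, and let $(\tau,\lambda)\neq0$ be a cluster point of $(\|x_k\|,\lambda_k)/\rho_k$. Division by $\rho_k$ yields $\tau Dv=A^T\lambda$ and $\tau c^Tv+b^T\lambda\le0$. If $a_i^Tv>0$, then the $i$th constraint is inactive at $x_k$ for large $k$, so $\lambda_i=0$. Thus $\lambda^TAv=0$. □

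The next lemma goes in the opposite direction. From a critical direction it produces solvable perturbations with arbitrarily low values.

LEMMA 2.8. *Suppose that $D$ is copositive on $C(A)$ and that a critical direction exists. If $\Delta(A,b)\ne\emptyset$ or (c) holds, then $-\infty\in L(\omega)$.*

*Proof.* Let $v$ be a critical direction with $\|v\|=1$. Then $q(v)=0$. For $\delta>0$ put $D_\delta=D+\delta(E-vv^T)$. We have $D_\delta v=Dv$. The form of $D_\delta$ is nonnegative on $C(A)$ and vanishes there only at multiples of $v$. We distinguish three cases, which cover the hypothesis.

*Case 1: $\Delta(A,b)\ne\emptyset$ and $Av=0$.* For a feasible $x$, the line $\{x+tv:t\in R\}$ is feasible and the objective is affine on it. For all small $\varepsilon>0$, replacing $c$ by $c+\varepsilon v$ makes the slope nonzero, and hence the value $-\infty$. Lemma 2.1(i) and (4) give the claim.

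*Case 2: $\Delta(A,b)\ne\emptyset$, $Av\neq0$, and (c) fails.* Here $-v\notin C(A)$. Therefore the form of $D_\delta$ is positive on $K\setminus\{0\}$, where
$$K=\{u\in C(A):v^Tu\le0\}.$$
The same is true of $D'=D_\delta-\eta E$ for all small $\eta>0$.

Put $A_\varepsilon=A-\varepsilon ev^T$. By (F4) there is $\mu\in\Sigma(A)$. Multiplication by $\mu$ shows that $v^Tu\le0$ on $C(A_\varepsilon)$. So, as $\varepsilon\downarrow0$, all cluster points of unit vectors from $C(A_\varepsilon)$ lie in $K$. Hence $(D',A_\varepsilon)$ satisfies (b) for small $\varepsilon$.

Each $x\in\Delta(A,b)$ lies in $\Delta(A_\varepsilon,b-\eta e)$ for small $\varepsilon$. Since $v^TD'v=-\eta<0$, the function $f(\cdot,c,D')$ is unbounded below on $\Delta(A,b)$. Thus $\varphi(D',A_\varepsilon,c,b-\eta e)$ is finite for small $\varepsilon$ and tends to $-\infty$. Apply (4) as $\eta\to0$, and then as $\delta\to0$.

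*Case 3: (c) holds, and either $Av\ne0$ or $\Delta(A,b)=\emptyset$.* Take $\tau=1$ in (2), and choose $y$ with $Ay<b$. Put
$$A_\varepsilon=A+\varepsilon bv^T,\qquad\theta_\varepsilon=\min\{u^TD_\delta u:u\in C(A_\varepsilon),\ \|u\|=1\}.$$
For small $\varepsilon>0$,
$$A_\varepsilon(v-\varepsilon y)=Av+\varepsilon(b-Ay)-\varepsilon^2(v^Ty)b\ge0.$$
So a minimizer $u_\varepsilon$ exists, and $\theta_\varepsilon\le\kappa\varepsilon$ for some constant $\kappa$. It follows that the only possible cluster points of $u_\varepsilon$ as $\varepsilon\downarrow0$ are $v$ and $-v$.

If $Av\ne0$, then $-v\notin C(A)$. If $\Delta(A,b)=\emptyset$, a vector $\mu\in\Sigma(A)$ with $b^T\mu>0$ shows that $v^Tu_\varepsilon\ge0$. In both situations $w_\varepsilon:=u_\varepsilon-v\to0$. Hence $\theta_\varepsilon\to0$ and $p_\varepsilon:=v^Tu_\varepsilon\to1$. Furthermore,
$$\theta_\varepsilon=2v^TDw_\varepsilon+w_\varepsilon^TD_\delta w_\varepsilon,\qquad v^TDw_\varepsilon=\lambda^TAu_\varepsilon\ge-\varepsilon p_\varepsilon b^T\lambda.\tag{6}$$

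We claim that
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}w_\varepsilon^TD_\delta w_\varepsilon\ge0.\tag{7}$$
Otherwise, along some sequence, $w_\varepsilon^TD_\delta w_\varepsilon<0$, $\varepsilon=O(\|w_\varepsilon\|^2)$, and $w_\varepsilon/\|w_\varepsilon\|\to d$. Since $2v^Tw_\varepsilon=-\|w_\varepsilon\|^2$, we have $d\perp v$.

For $i\in I_0(v)$ we have $a_i^Tw_\varepsilon\ge-\varepsilon p_\varepsilon b_i$, so $a_i^Td\ge0$. Thus $v+td\in C(A)$ for small $t>0$. Dividing $\theta_\varepsilon\le\kappa\varepsilon$ by $\|w_\varepsilon\|$ and using (6), we get $v^TDd\le0$. Therefore
$$0\le q(v+td)\le t^2q(d).$$
Hence $d^TD_\delta d=q(d)+\delta>0$, which contradicts $w_\varepsilon^TD_\delta w_\varepsilon<0$. This proves (7).

The matrix $D_\delta-\theta_\varepsilon E$ is copositive on $C(A_\varepsilon)$, and its form vanishes at $u_\varepsilon$. The point $v/\varepsilon$ belongs to $\Delta(A_\varepsilon,b)$. Hence $f(\cdot,c,D_\delta-\theta_\varepsilon E)$ is affine on the feasible ray $\{v/\varepsilon+tu_\varepsilon:t\ge0\}$, with slope
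$$\begin{aligned}\sigma_\varepsilon&=c^Tu_\varepsilon+\varepsilon^{-1}(v^TDw_\varepsilon-p_\varepsilon\theta_\varepsilon)\\&=c^Tu_\varepsilon+\varepsilon^{-1}\big[(1-2p_\varepsilon)v^TDw_\varepsilon-p_\varepsilon w_\varepsilon^TD_\delta w_\varepsilon\big].\end{aligned}$$
By (6), (7) and (2),
$$\limsup_{\varepsilon\downarrow0}\sigma_\varepsilon\le c^Tv+b^T\lambda\le0.$$

Put $c_\varepsilon=c-(\max\{\sigma_\varepsilon,0\}+\varepsilon)u_\varepsilon$. Then $c_\varepsilon\to c$, and replacing $c$ by $c_\varepsilon$ makes the slope negative. By Lemma 2.1(i),
$$-\infty\in L(D_\delta-\theta_\varepsilon E,A_\varepsilon,c_\varepsilon,b).$$
Apply (4) as $\varepsilon\to0$, and then as $\delta\to0$. □

We can now describe the limit values at a solvable problem.

THEOREM 2.1. *Let $\varphi(\omega)$ be finite. Then $\Lambda(\omega)=[\alpha,\beta]\cap R$, where*

$$\alpha=\begin{cases}-\infty&\text{if a critical direction exists},\\ \varphi(\omega)&\text{otherwise},\end{cases}$$

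$$\beta=\begin{cases}\varphi(\omega)&\text{if (a) holds},\\ \max\{f(x):x\in S(A,b)\}&\text{if (a) fails and }\Delta(A,b)\text{ is bounded},\\ +\infty&\text{if (a) fails and }\Delta(A,b)\text{ is unbounded}.\end{cases}$$

*Proof.* Clearly $\varphi(\omega)\in\Lambda(\omega)$, and $D$ is copositive on $C(A)$.

If a critical direction exists, Lemmas 2.8 and 2.2(ii) give $(-\infty,\varphi(\omega)]\subset\Lambda(\omega)$. Suppose that none exists. Let $\varphi(\omega_k)\to\gamma\in R$, where $\omega_k\to\omega$ and $x_k\in Sol(\omega_k)$. By Lemma 2.7 the sequence $\{x_k\}$ is bounded. Any cluster point $x$ is feasible for $\omega$, so $\gamma=f(x)\ge\varphi(\omega)$.

It remains to find the limit values above $\varphi(\omega)$. Under (a) there are none, by (F1). Suppose that (a) fails. By (F4), the rows indexed by $I(x)$ are linearly dependent for each feasible $x$. The same holds for the rows indexed by $I_0(v)$, for each $v\in C(A)$.

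Let $\Delta(A,b)$ be bounded. The active rows at a vertex have rank $n$ and are dependent, so every vertex belongs to $S(A,b)$. Thus $S(A,b)$ is a nonempty finite union of faces, and the maximum $\beta$ exists. Since $C(A)=\{0\}$, there is no admissible direction. By Lemma 2.6, no element of $\Lambda(\omega)$ exceeds $\beta$. Lemmas 2.4(i) and 2.2(i) give $[\varphi(\omega),\beta]\subset\Lambda(\omega)$.

Let $\Delta(A,b)$ be unbounded. If $V=\ker A\ne\{0\}$, then $m\ge\operatorname{rank}A+1=n+1-\dim V$, so every nonzero $v\in V$ is admissible. If $\ker A=\{0\}$, let $v$ generate an extreme ray of $C(A)$. The rows indexed by $I_0(v)$ have rank $n-1$ and are dependent. Hence $|I_0(v)|\ge n$, and $v$ is admissible with $V=\operatorname{span}\{v\}$. In either case, Lemmas 2.4(ii) and 2.2(i) give $[\varphi(\omega),+\infty)\subset\Lambda(\omega)$. □

EXAMPLE 2.1. Minimize $x_1+x_1x_2+\frac12x_2^2$ subject to $x_1\ge0$, $x_2\ge0$, $x_2\ge-\rho$, where $\rho>0$. The third constraint is never active, the origin is the unique solution, and (a) holds.

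Condition (b) fails, precisely along $v=(1,0)^T$. For $\tau=1$, system (2) reads
$$\lambda_1=0,\qquad\lambda_2+\lambda_3=1,\qquad1-\rho\lambda_3\le0.$$
Since (c) holds, $\Lambda(\omega)=\{0\}$ for $\rho<1$, and $\Lambda(\omega)=(-\infty,0]$ for $\rho\ge1$. The conditions of [16] do not distinguish these two cases.

EXAMPLE 2.2. Minimize $-x_1^2$ on $R^2$ subject to $x_1\ge-1$, $-x_1\ge-1$, $x_2\ge0$, $-x_2\ge0$. Here (a) fails and $S(A,b)=\{(\pm1,0)\}$, so $\Lambda(\omega)=\{-1\}$. If the constraint $x_2\ge0$ is listed twice, then $S(A,b)$ is the whole feasible segment and $\Lambda(\omega)=[-1,0]$.

We turn to the points where $\varphi$ is infinite.

THEOREM 2.2. *Let $\varphi(\omega)=-\infty$. If (a) holds, then $\Lambda(\omega)=\emptyset$. If (a) fails and an admissible direction exists, then $\Lambda(\omega)=R$. In the remaining case,*
$$\Lambda(\omega)=\{t\in R:\ t\le\sup\{f(x):x\in S(A,b)\}\},$$
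*where $\sup\emptyset=-\infty$.*

*Proof.* The first assertion follows from (F1), and the second from Lemmas 2.4(ii) and 2.2(i). In the third, Lemma 2.6 gives the inclusion $\subset$. Lemmas 2.4(i) and 2.2(i), together with the closedness of $\Lambda(\omega)$, give the reverse inclusion. □

THEOREM 2.3. *Let $\varphi(\omega)=+\infty$. Then $\Lambda(\omega)=R$ in each of the following cases:*

(i) *(c) holds, and some direction is both critical and admissible;*

(ii) *(c) fails, and there exist a critical direction and an admissible direction, not necessarily the same.*

*In all other cases $\Lambda(\omega)=\emptyset$.*

*Proof.* Fix $\mu\in\Sigma(A)$ with $b^T\mu>0$.

First suppose that $\gamma\in\Lambda(\omega)$. We show that (i) or (ii) holds. Take generic $\omega_k\to\omega$ with $\varphi(\omega_k)\to\gamma$, and $x_k\in Sol(\omega_k)$. Since $\Delta(A,b)=\emptyset$, we have $\|x_k\|\to\infty$. We may assume that $x_k/\|x_k\|\to v$. By Lemma 2.7, $v$ is critical. By Lemma 2.6, an admissible direction exists. Thus (ii) holds if (c) fails.

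Let (c) hold, and put $J=I_0(v)$. Then $Dv=A^T\lambda$ with $\operatorname{supp}\lambda\subset J$, so
$$v^TDu=0\quad\text{for all }u\in\ker A_J.\tag{8}$$
In particular $q(v)=0$. If $|J|\ge n$, then $v$ is admissible with $V=\operatorname{span}\{v\}$.

If $|J|<n$, take $V$ from Lemma 2.5 and let $u\in V$. After a change of sign and passage to a subsequence, there are $u_k\to u$ with $(A_k)_Ju_k\ge0$. Fix $t>0$ such that $a_i^T(v+tu)>0$ for all $i\notin J$. For large $k$ the point $x_k+t\|x_k\|u_k$ is feasible for $\omega_k$, so its objective value is at least $\varphi(\omega_k)$. Dividing by $\|x_k\|^2$ and using (8), we obtain
$$0\le q(v+tu)=t^2q(u).$$
By (8) again, $q\ge0$ on $V+\operatorname{span}\{v\}$. So $v$ is admissible, and (i) holds.

Now assume (i). Let the unit vector $v$ be admissible with subspace $V$, and let it satisfy (2) with $\tau=1$. Take $(A',b')$ as in (5), so close to $(A,b)$ that (c) persists. Put
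$$g=(A'-A)^T\lambda,\qquad D'=D+gv^T+vg^T,\qquad c'=c-\big((b'-b)^T\lambda\big)v.$$
Since $g\perp V$, the forms of $D'$ and $D$ agree on $V\supset C(A')$. Hence $D'$ is copositive on $C(A')$. Moreover,
$$A'v=Av,\qquad D'v=(A')^T\lambda,\qquad(c')^Tv+(b')^T\lambda=c^Tv+b^T\lambda.$$
So $v$ is critical for $\omega'$. As $\varphi(\omega')=+\infty$, Lemmas 2.8 and 2.2(ii) give $\Lambda(\omega')=R$. By (4), $\Lambda(\omega)=R$.

Finally assume (ii). By (F4) and the convexity of $\Sigma(A)$, there is $\mu'\in\Sigma(A)$ with $b^T\mu'=0$. This vector shows that (a) fails for $(A+bh^T,b)$, for every $h\in R^n$.

Let $v$ be admissible, with $\|v\|=1$ and $J=I_0(v)$. Shrinking $V$, we may assume that $\dim V=\max\{1,n+1-|J|\}$. Let $u$ be critical, so that $u\in C(A)\setminus\{0\}$ and $q(u)\le0$.

*Case 1: $u\notin V$.* Choose $h\perp V$ with $h^Tu=1$. For $\delta,\varepsilon>0$ put
$$\omega_\varepsilon=(D-\delta hh^T,\ A+\varepsilon bh^T,\ c,\ b).$$
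The direction $v$ remains admissible for $\omega_\varepsilon$, with the same $V$. The point $u/\varepsilon$ is feasible for $\omega_\varepsilon$, so
$$\varphi(\omega_\varepsilon)\le c^Tu/\varepsilon-\delta/(2\varepsilon^2)\to-\infty\quad\text{as }\varepsilon\to0.$$
Lemmas 2.4(ii) and 2.2(i) give $[\varphi(\omega_\varepsilon),+\infty]\subset L(\omega_\varepsilon)$. Applying (4) as $\varepsilon\to0$ and then as $\delta\to0$, we get $\Lambda(\omega)=R$.

*Case 2: $u\in V$ and $|J|\ge n+1$.* Then $V=\operatorname{span}\{v\}$ and $q(v)=0$. Given $\gamma\in R$, put
$$D_\varepsilon=D+2(\gamma\varepsilon^2-\varepsilon c^Tv)E,\qquad A_\varepsilon=A+\varepsilon bv^T.$$
Then $v/\varepsilon\in S(A_\varepsilon,b)$ and $f(v/\varepsilon,c,D_\varepsilon)=\gamma$. Lemma 2.4(i) and (4) give $\gamma\in\Lambda(\omega)$.

*Case 3: $u\in V$ and $|J|\le n$.* Since $q\ge0$ on $V$, we have $q(u)=0$ and $u^TDv=0$. The vectors $\mu,\mu'$ are linearly independent and supported in $J$. Hence
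$$\dim\ker A_J\ge n+2-|J|>\dim V.$$
Choose a nonzero $w\in\ker A_J\cap V^\perp$ so small that $v\pm w\in C(A)$.

Put $D'=D+\delta(uw^T+wu^T)$. Its form agrees with $q$ on $V$, and $u^TD'w\ne0$ for all small $\delta>0$. At the vector $u+t(v\pm w)\in C(A)\setminus V$, with $t>0$, this form equals $\pm2t\,u^TD'w+O(t^2)$. It is negative for a suitable sign and small $t$. Therefore Case 1 applies to $(D',A,c,b)$, and (4) completes the proof. □

EXAMPLE 2.3. Let $n=1$. For the unbounded problem of minimizing $-x^2$ subject to $x\ge0$ and $0\cdot x\ge0$, Theorem 2.2 gives $\Lambda(\omega)=(-\infty,0]$. For the infeasible problem of minimizing $x$ subject to $0\cdot x\ge1$, Theorem 2.3 gives $\Lambda(\omega)=R$. Adding the constraint $x\ge0$ to the latter problem removes all critical directions, and then $\Lambda(\omega)=\emptyset$.

REMARK 2.1. The infinite limit values are accounted for by the arguments of [16]. If (a) fails, then $\varphi(D,A,c,b+\varepsilon e)=+\infty$ for all $\varepsilon>0$. If (b) fails along $v$, then $\varphi(D-\varepsilon E,A+\varepsilon ev^T,c,b)=-\infty$ for all $\varepsilon>0$. With (F1)–(F3), this shows that $+\infty$ is a limit value exactly when (a) fails, and $-\infty$ is one exactly when (b) fails. Theorems 2.1–2.3 therefore determine the closure of the graph of $\varphi$ in $\Omega\times[-\infty,+\infty]$.

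## 3. Continuity of the function $\varphi(\cdot)$ on the solvable set

Let $\varphi_{\mathcal M}$ be the restriction of $\varphi$ to $\mathcal M$. It is *calm* at $\omega$ if there is $\kappa$ such that $|\varphi(\omega')-\varphi(\omega)|\le\kappa\|\omega'-\omega\|$ for all $\omega'\in\mathcal M$ near $\omega$. For $\omega\in\mathcal M$ we consider three conditions.

(A) Condition (a) holds, and $c^Tv+b^T\lambda>0$ whenever
$$v\ne0,\qquad Av\ge0,\qquad\lambda\ge0,\qquad Dv=A^T\lambda,\qquad\lambda^TAv=0.$$

(B) Condition (a) fails, $\Delta(A,b)$ is bounded, and $S(A,b)\subset Sol(\omega)$.

(B′) Condition (a) fails, and every $\mu\in\Sigma(A)$ with $b^T\mu=0$ has at least $n+1$ positive components.

THEOREM 3.1. *For $\omega\in\mathcal M$ the following statements are equivalent:*

(i) *$\varphi_{\mathcal M}$ is continuous at $\omega$;*

(ii) *$\Lambda(\omega)=\{\varphi(\omega)\}$;*

(iii) *(A) or (B) holds;*

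(iv) *$\varphi_{\mathcal M}$ is calm at $\omega$.*

*Under (A), $\varphi_{\mathcal M}$ is Lipschitz on a neighborhood of $\omega$ in $\mathcal M$.*

*Proof.* The implications (iv)⇒(i)⇒(ii) are clear. A pair $(v,\lambda)$ violating the inequality in (A) yields a critical direction. So (ii)⇒(iii) follows from Theorem 2.1. It remains to prove (iv) under (A) and under (B).

Assume (A). We first show that no direction $v$ is critical. The case $\tau>0$ in (2) is excluded by (A). If $\tau=0$, then $\lambda\neq0$ and $A^T\lambda=0$, so (a) gives $b^T\lambda<0$. Since $q(v)=0$, the vector $v$ minimizes $q$ on $C(A)$. Hence $Dv=A^T\lambda^0$ for some $\lambda^0\ge0$ with $(\lambda^0)^TAv=0$. For large $t$ the pair $(v,\lambda^0+t\lambda)$ violates (A).

By (F1) and Lemma 2.7, the solutions of all problems near $\omega$ lie in a fixed ball. By (a), there are $x_0$ and $\rho>0$ such that $A'x_0-b'\ge\rho e$ for all $\omega'$ near $\omega$.

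Let $\omega',\omega''\in\mathcal M$ be near $\omega$, let $r=\|\omega'-\omega''\|$, and let $x'\in Sol(\omega')$. Then $A''x'-b''\ge-\kappa re$ with a uniform constant $\kappa$. For $t=\kappa r/(\kappa r+\rho)$, the point $(1-t)x'+tx_0$ is feasible for $\omega''$. Therefore $\varphi(\omega'')\le\varphi(\omega')+O(r)$, uniformly. Exchanging $\omega'$ and $\omega''$ gives the Lipschitz estimate.

Assume (B). Since $C(A)=\{0\}$, the feasible sets of all problems near $\omega$ lie in a fixed ball. Let $\omega'\in\mathcal M$ be near $\omega$, and put $r=\|\omega'-\omega\|$. By Hoffman's bound, the distance from a point to the solution set of a fixed consistent linear system is at most a constant times the residual [11]. Hence every solution of $\omega'$ is within $O(r)$ of $\Delta(A,b)$, and $\varphi(\omega')\ge\varphi(\omega)-O(r)$.

For the reverse inequality, consider the linear program $\max\{s:A'x-se\ge b'\}$. Its solution set is nonempty and compact. Take an optimal vertex $(x',s')$. Then $s'\ge0$, and the set $J$ of active constraints has at least $n+1$ elements. With $\mu\in\Sigma(A)$ satisfying $b^T\mu=0$, we get
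$$0\le s'\le\mu^T(A'x'-b')=O(r).$$
So $x'$ has residual $O(r)$ in the system $Ax\ge b$, $A_Jx=b_J$. There are only finitely many sets $J$, and $x'$ stays bounded. Hence this system is consistent when $r$ is small.

By Hoffman's bound, $x'$ is within $O(r)$ of $S(A,b)\subset Sol(\omega)$. As $x'$ is feasible for $\omega'$, we conclude that $\varphi(\omega')\le\varphi(\omega)+O(r)$. □

THEOREM 3.2. *For $\omega\in\mathcal M$ the following statements are equivalent:*

(i) *$\varphi_{\mathcal M}$ is Lipschitz on a neighborhood of $\omega$ in $\mathcal M$;*

(ii) *$\varphi_{\mathcal M}$ is continuous on a neighborhood of $\omega$ in $\mathcal M$;*

(iii) *(A) or (B′) holds.*

*Proof.* Clearly (i) implies (ii).

Assume (ii), and suppose that (iii) fails. By Theorem 3.1, (B) holds. Some $\mu\in\Sigma(A)$ with $b^T\mu=0$ has support $J$ with $|J|\le n$. Define $b'$ by lowering each $b_i$, $i\notin J$, by a small $\sigma>0$. Then (a) still fails.

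Since $\operatorname{rank}A_J\le n-1$, the polytope $\Delta(A,b')$ contains a segment, and so it has at least two vertices. As in the proof of Theorem 2.1, all its vertices lie in $S(A,b')$. A small change of $c$ gives two of them different objective values. By Theorem 3.1, $\varphi_{\mathcal M}$ is discontinuous at the resulting parameter. This contradicts (ii).

It remains to derive (i) from (B′), since (A) is covered by Theorem 3.1. Take $x\in\Delta(A,b)$. Condition (B′) says that $0$ lies in the convex hull of the vectors $a_i$, $i\in I(x)$, but not in the convex hull of any $n$ or fewer of them. By Carathéodory's theorem, $0$ is an interior point of the hull. Thus $\Delta(A,b)=\{x\}$, and the nonempty feasible sets of nearby problems shrink to $x$.

By compactness there is $\rho>0$ such that
$$\Big\|\sum_{i\in J}\lambda_ia_i''\Big\|\ge\rho\sum_{i\in J}\lambda_i$$
for all $A''$ near $A$, all $\lambda\ge0$, and all $J\subset I(x)$ with $|J|\le n$.

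Let $\omega',\omega''\in\mathcal M$ be near $\omega$, with $r=\|\omega'-\omega''\|$. Let $x''$ be the projection of a point $x'\in Sol(\omega')$ onto $\Delta(A'',b'')$. Then $x''-x'=\sum_{i\in J}\lambda_ia_i''$, where $\lambda\ge0$ and $J$ consists of at most $n$ constraints of $\omega''$ active at $x''$. Since $x''$ is near $x$, we have $J\subset I(x)$. With a uniform constant $\kappa$,
$$\|x''-x'\|^2=\sum_{i\in J}\lambda_i\big(b_i''-(a_i'')^Tx'\big)\le\kappa r\sum_{i\in J}\lambda_i\le\frac{\kappa r}{\rho}\|x''-x'\|.$$
Hence $\varphi(\omega'')\le\varphi(\omega')+O(r)$, and (i) follows by symmetry. □

The first problem in Example 2.2 satisfies (B) but not (B′). So $\varphi_{\mathcal M}$ can be calm at a point without being continuous around it.

The next theorem measures how much the restriction to $\mathcal M$ gains. Put $N=\dim\Omega$. Let $X$ be the set of points of $\mathcal M$ where $\varphi$ is discontinuous, and let $X_0\subset X$ be the set of points where $\varphi_{\mathcal M}$ is discontinuous. By the Tarski–Seidenberg theorem, these sets and the graph $\Gamma$ of $\varphi_{\mathcal M}$ are semialgebraic.

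THEOREM 3.3. *One has $\dim X=N-1$ and $\dim X_0\le N-2$.*

*Proof.* We use three properties of semialgebraic sets [6, Chapter 4, §1]. The frontier $\operatorname{cl}\Gamma\setminus\Gamma$ has smaller dimension than $\Gamma$. Semialgebraic maps do not increase dimension. If the fibers of a projection over a set $Y$ have dimension one, their union has dimension $\dim Y+1$.

Since $\dim\Gamma\le N$, the frontier of $\Gamma$ has dimension at most $N-1$. Its fiber over $\omega\in X_0$ is $\Lambda(\omega)\setminus\{\varphi(\omega)\}$. By Theorems 2.1 and 3.1, this fiber has dimension one. Hence $\dim X_0\le N-2$.

For $\omega\in\mathcal M$ and $s>0$, the parameter $(D+sE,A,c,b-se)$ satisfies (a) and (b). So $X$ has empty interior, and $\dim X\le N-1$.

For the opposite inequality, let $\omega$ be the problem of minimizing $x_1+\frac12\sum_{j\ge2}x_j^2$ subject to $m$ copies of $x_1\ge0$. It satisfies (A). For $\omega'$ near $\omega$, the first column of $A'$ is positive, so $\omega'$ is feasible. The number
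$$\theta=\min\{u^TD'u:u\in C(A'),\ \|u\|=1\}$$
satisfies $|\theta|\le\|D'-D\|$.

Put $\omega''=(D'-\theta E,A',c',b')$. Its quadratic form is copositive on $C(A')$, and it violates (b). For small $s>0$, the parameter $(D''+sE,A',c',b')$ lies in $\mathcal M$, and by Theorem 3.1 its value is bounded independently of $s$. By Lemma 2.1(i), $\omega''\in\mathcal M$. Hence $\omega''\in X$ by [16, Theorem 2.1].

Thus the image of $X\times R$ under $(\omega'',t)\mapsto\omega''+t(E,0,0,0)$ contains a neighborhood of $\omega$. Therefore $\dim X\ge N-1$. □

We close this section by comparing our conditions with earlier ones.

Eaves [7] showed that a feasible problem is solvable exactly when $D$ is copositive on $C(A)$ and $(Dx+c)^Tv\ge0$ for all feasible $x$ and all $v\in C(A)$ with $q(v)=0$. By linear programming duality, the last requirement says that $c^Tv+b^T\lambda\ge0$ for *some* $\lambda\ge0$ with $A^T\lambda=Dv$. Condition (A) asks for strict inequality for *every* such $\lambda$. Example 2.1 shows that the multipliers of constraints that are never active cannot be ignored.

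Under (b) there is no pair $(v,\lambda)$ to test in (A). So Tam's conditions imply (A), and Theorem 3.3 shows that $\varphi_{\mathcal M}$ is calm at all points of $X$ outside a subset of lower dimension. Condition (B′) is of Haar type and resembles the condition of Nürnberger [15] for strong uniqueness.

## 4. Concluding remarks

We have determined all limit values of $\varphi$ at every point of $\Omega$. From this we obtained exact conditions for the continuity, calmness and local Lipschitz continuity of $\varphi$ on the set of solvable problems.

The results concern problem (1) with all four data blocks free, so a convex problem may be perturbed into a nonconvex one. If some data are fixed, or convexity is preserved as in [2], our sets still contain all limit values, but they can be too large. We have not treated quadratic constraints, infinite dimensions or polynomial objectives, where [5, 10, 14] give continuity criteria. It would be of interest to describe the limit values in those settings.
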